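\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\MHA}{\operatorname{MHA}}
\newcommand{\bits}{\operatorname{bits}}
\newcommand{\ip}[3]{\langle #1,#2\rangle_{#3}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\begin{frontmatter}

\title{Head-Channel Non-Identifiability for Arbitrary Decoders:\\
The Exact Recovery Ambiguity of Multi-Head Attention}
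\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cirrincione (2026) argued that no linear map can recover the contribution of one attention head after the heads have been summed. He asked whether non-linear decoders do better, and at what cost. This paper answers the question for a softmax attention layer with generic weights, $H$ heads of dimension $k$, width $d$ and $n$ real input tokens.

Three results are proved. First, recoverability is classified for decoders of every kind. Without a mask and for $n\ge2$, the heads can be recovered from $\MHA(X)$ exactly when $Hk\le d$. They can never be recovered from the residual stream $X+\MHA(X)$, which is the signal that later components receive. Second, the loss in the residual stream is as large as possible. To describe a head to precision $\eps$, a decoder that sees the whole stream needs as many additional bits as one that sees nothing, up to a constant independent of $n$. The ambiguity dimension per token and head is therefore $k$. For the bare sum it is $\min\{k,\max(Hk-d,0)\}$. Third, almost every value of the stream has finitely many exact decompositions. For $d=Hk$, their largest average number at $n$-bit range and precision is $n^{\Theta(nd)}$.

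When $d=Hk$, the lower bounds on the ambiguity of the residual stream also hold for the position-gated output projection that was proposed as a remedy.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Cirrincione~\cite{cirrincione} singled out a loss of structure in Transformers that differs from rank collapse. The attention heads are added together, and later components see only the mixture. His Head-Channel Non-Identifiability Theorem states that no linear map extracts one head from the sum. His Recovery Ambiguity Theorem assigns this loss the dimension $n(H-1)k$.

\paragraph{Three gaps}
\textbf{(i)} Later components are non-linear, and they read $X+\MHA(X)$. A statement about linear maps of $\MHA(X)$ does not constrain them. Non-linear recovery is posed as an open problem in~\cite[\S12]{cirrincione}.

\textbf{(ii)} The head outputs are not free variables. All of them are functions of $X$, which has exactly as many entries as the observed signal. Counting dimensions therefore suggests that a non-linear decoder could recover everything. A lower bound has to exhibit actual inputs with equal outputs.

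\textbf{(iii)} Position-dependent gates were proposed to reduce the ambiguity, but their effect was not determined.

\paragraph{Contributions}
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item \textbf{All-Decoder Theorem} (\S\ref{sec:all}): a necessary and sufficient condition for a head to be a function of the sum, or of the residual stream. Two tokens already prevent recovery from the stream.
\item \textbf{Prescribed and Total Ambiguity Theorems} (\S\ref{sec:prefix}): after a prefix of bounded length, an arbitrary sequence of bounded head outputs is consistent, to within $\eps$, with one and the same residual stream. This happens on an open set of streams.
\item \textbf{Exact Ambiguity Theorem} (\S\ref{sec:dim}): the ambiguity dimension of every set of heads against arbitrary decoders. For the residual stream, the cost in bits per token is found exactly at every precision.
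\item \textbf{Counting Theorem} (\S\ref{sec:count}): upper and lower bounds on the number of exact decompositions, whose logarithms agree within a factor $2+1/k+o(1)$.
\item \textbf{Gating} (\S\ref{sec:gate}): for almost all gate vectors, the position-gated output projection leaves the ambiguity dimension of the stream unchanged.
\end{enumerate}

\paragraph{Relationship with Cirrincione}
The results strengthen the main claim of~\cite{cirrincione} and correct its range. If the decoder knows the weights, the claim about the bare sum fails for $Hk\le d$, because the output projection then has a right inverse. For $Hk>d$ it is true, and it is extended here from linear maps to all maps. The architectural conclusion, that no later component can undo the mixing, is proved here for the residual stream, including the standard case $Hk=d$.

\section{Background}

\paragraph{Notation}
Vectors are rows, and $X\in\R^{n\times d}$ has rows $x_i$. Head $h$ has weights $Q_h,K_h,V_h\in\R^{d\times k}$ and $O_h\in\R^{k\times d}$. The factor $k^{-1/2}$ is absorbed into $Q_h$. Put
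\[
\ip{x}{x'}{h}=(xQ_h)\cdot(x'K_h),\qquad W_h=V_hO_h,\qquad W=\textstyle\sum_hW_h .
\]
Row $i$ of the head output $Y^{(h)}(X)\in\R^{n\times k}$ is
\[
\frac{\sum_j e^{\ip{x_i}{x_j}{h}}\,x_jV_h}{\sum_j e^{\ip{x_i}{x_j}{h}}}.
\]
The sums run over the \emph{visible} positions: all $j$ without a mask, and $j\le i$ with the causal mask. Results hold in both cases unless stated otherwise.

Let $Y=[Y^{(1)}\cdots Y^{(H)}]$, with rows $y_i\in\R^{Hk}$. Let $Q=[Q_1\cdots Q_H]$, and let $O\in\R^{Hk\times d}$ be the stack of the $O_h$. The two observed signals are
\[
F_\alpha(X)=\alpha X+Y(X)O,\qquad \alpha\in\{0,1\}.
\]
Thus $F_0=\MHA$ is the bare sum and $F_1$ is the residual stream. When $\rank O_h=k$, the output $Y^{(h)}$ and the contribution $Y^{(h)}O_h$ determine each other.

A \emph{decoder} is any function of the entire observed matrix. It may depend on the weights and need not be continuous. The largest absolute entry of a vector or matrix is written $|\cdot|$. \emph{Generic} means outside a proper algebraic subset of weight space that does not depend on $n$. Throughout,
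\begin{equation}\label{eq:dims}
H,k\ge2,\qquad d\ge2\max(H,k).
\end{equation}
The last inequality is automatic when $d=Hk$. Constants $C,c>0$ and asymptotic notation may depend on the dimensions $d,H,k$ and on the weights.

\paragraph{Cirrincione's setup}
The layer above, without a mask, is the one used in~\cite[\S7]{cirrincione}. Inputs are arbitrary real matrices, and no normalisation precedes the attention. The number $n(H-1)k$ obtained there is the dimension of the space that the other heads could fill if they varied freely. It does not take the observed signal into account. The comparison is as follows.

\begin{center}\small
\begin{tabular}{lll}
\toprule
 & Stated in~\cite{cirrincione} & Proved here\\
\midrule
Decoders & linear & arbitrary\\
Recovery from the sum & impossible & possible iff $Hk\le d$\\
Recovery from the stream & argued informally & impossible\\
Dimension per token, sum & $(H-1)k$ & $\min\{k,\max(Hk-d,0)\}$\\
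Dimension per token, stream & not treated & $k$\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}

\paragraph{Invertibility of residual attention (Kim et al., 2021)}
Kim, Papamakarios and Mnih~\cite{kim} proved that dot-product attention is not Lipschitz. They observed numerically that fixed-point inversion of the residual map fails, and noted that their theorem does not disprove invertibility. Theorem~\ref{thm:all} disproves it for generic weights, however small they are.

\paragraph{Injectivity on discrete prompts (Nikolaou et al., 2025)}
For a finite vocabulary and bounded context, decoder Transformers are injective on prompts for almost all weights~\cite{nikolaou}. There the finite set of inputs is fixed first. Here the weights are fixed and the inputs range over a continuum, so the two statements are compatible.

\paragraph{Other notions of identifiability}
Brunner et al.~\cite{brunner} showed that the output of a head need not determine its attention matrix when that matrix is varied freely. Tran et al.~\cite{tran} and Konda~\cite{konda} recover the \emph{weights}, up to gauge, from the function computed by one layer and by a deep decoder respectively. The present paper concerns activations, with known weights and one observed output.

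\paragraph{Steering attention by a prefix}
The idea of controlling a frozen head through the keys and values of a prefix is due to earlier work. Petrov, Torr and Bibi~\cite{petrov} obtained universal approximation in this way for suitably chosen weights, and Hsu and Lai~\cite{hsu} did so for one random head. Section~\ref{sec:prefix} needs two further ingredients. All heads must be controlled at once, and the outputs must agree exactly at every position, including those of the prefix.

\paragraph{Tools}
The order of limits in \S\ref{sec:dim} is that of metric mean dimension~\cite{lw}. The upper bound in \S\ref{sec:count} follows Yomdin's strategy of algebraic approximation followed by B\'ezout's inequality~\cite{yomdin}. It uses an approximation of $e^{-u}$ from Cody, Meinardus and Varga~\cite{cmv}.

\section{The All-Decoder Theorem}\label{sec:all}

\begin{theorem}[All-Decoder Theorem]\label{thm:all}
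Consider unmasked attention with generic weights. If $n=1$, or if $\alpha=0$ and $Hk\le d$, then $Y(X)$ is a linear function of $F_\alpha(X)$. In every other case there are $X,X'\in\R^{n\times d}$ with
\[
F_\alpha(X)=F_\alpha(X'),\qquad Y^{(h)}(X)\ne Y^{(h)}(X')\quad\text{for every }h,
\]
so no decoder recovers any head.
\end{theorem}

\begin{proof}
If $Hk\le d$, a right inverse of $O$ recovers $Y$ from $F_0=YO$. Assume from now on that $\alpha=1$ or $Hk>d$. Then $R=\alpha I+W$ is generically invertible. For $n=1$ we have $F_\alpha(x)=xR$ and $Y^{(h)}=xV_h$, which settles that case. Let $n\ge2$.

\textbf{Step 1 (generic conditions).}
For $\Delta\in\R^d$ and $\beta,\beta'\in\R^H$ put
\[
R(\beta)=\alpha I+\textstyle\sum_h\beta_hW_h,\qquad \Delta'=\Delta R(\beta)R(\beta')^{-1}.
\]
Consider the conditions
\begin{enumerate}[label=(C\arabic*),itemsep=0pt]
\item $R(\beta)$ and $R(\beta')$ are invertible, and $\ip{\Delta}{\Delta}{h}\ne0$ for all $h$;
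\item the $2H$ linear forms $\ip{\cdot}{\Delta}{h}$ and $\ip{\cdot}{\Delta'}{h}$ are independent;
\item $\beta_h\Delta V_h\ne\beta'_h\Delta'V_h$ for all $h$.
\end{enumerate}
These require the non-vanishing of finitely many rational functions of the weights and of $(\Delta,\beta,\beta')$. We check that none is identically zero. This is clear for (C1).

At $\beta=\beta'=(1,\dots,1)$ we have $\partial\Delta'/\partial\beta'_h=-\Delta W_hR^{-1}$. The matrix $W_hR^{-1}$ generically has rank $k$, with $0<k<d$, so it is not scalar. Hence $\Delta$ and $\Delta'$ are linearly independent for some choice of the variables. They do not depend on the query and key weights. We may therefore choose $K_h$ with $\Delta K_h=\be_1$ and $\Delta'K_h=\be_2$. Choosing the first two columns of the $Q_h$ to be $2H$ independent vectors then gives (C2).

At the same values of $\beta,\beta'$,
\[
\partial(\beta'_h\Delta'V_h)/\partial\beta'_h=\Delta V_h(I-O_hR^{-1}V_h).
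\]
If this vanished for all $\Delta$ at generic weights, then $O_hR^{-1}V_h=I$. This would give $O_hR^{-1}(R-W_h)=0$, and so $\rank(R-W_h)\le d-k$. But the generic rank of $R-W_h$ is $d$ when $\alpha=1$. It is $\min(d,(H-1)k)>d-k$ when $\alpha=0$ and $Hk>d$. So no inequality in (C3) fails identically.

Consequently, for generic weights, (C1)--(C3) hold on a dense set of triples $(\Delta,\beta,\beta')$. Fix such weights.

\textbf{Step 2 (choice of attention weights).}
Let $\sigma$ be the logistic function. The map $t\mapsto\sigma(t+b)-\sigma(t)$ takes every value strictly between $0$ and $\tanh(b/4)$. Let $I_h(\Delta)$ be this open interval for $b=\ip{\Delta}{\Delta}{h}$. The triples that satisfy (C1), with $\beta_h\in I_h(\Delta)$ and $\beta'_h\in I_h(\Delta')$ for all $h$, form an open set. It is non-empty, as one sees by taking $\beta'=\beta$. Choose a triple in this set that also satisfies (C2) and (C3). Then choose $t_h,t'_h$ with
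\[
\sigma(t_h+\ip{\Delta}{\Delta}{h})-\sigma(t_h)=\beta_h,\qquad
\sigma(t'_h+\ip{\Delta'}{\Delta'}{h})-\sigma(t'_h)=\beta'_h .
\]

\textbf{Step 3 (the two inputs).}
Put $v=\sum_h\bigl(\sigma(t_h)\Delta-\sigma(t'_h)\Delta'\bigr)W_hR^{-1}$. By (C2) there is $\mu\in\R^d$ such that, with $\mu'=\mu+v$,
\[
\ip{\mu}{\Delta}{h}=t_h+\log(n-1),\qquad \ip{\mu'}{\Delta'}{h}=t'_h+\log(n-1)
\]
for all $h$. Let $X$ have rows $\mu+\Delta,\mu,\dots,\mu$, and define $X'$ likewise from $\mu',\Delta'$.

In head $h$, a token $x$ of $X$ gives the first row the weight $\sigma(\ip{x}{\Delta}{h}-\log(n-1))$. The rows $z_i$ of $F_\alpha(X)$ therefore satisfy
\[
z_2=\dots=z_n=\mu R+\textstyle\sum_h\sigma(t_h)\Delta W_h,\qquad z_1-z_2=\Delta R(\beta).
\]
Both expressions are the same for $X'$, by the definitions of $v$ and $\Delta'$. Finally, the first two rows of $Y^{(h)}$ differ by $\beta_h\Delta V_h$ at $X$ and by $\beta'_h\Delta'V_h$ at $X'$. These differences are unequal by (C3).
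\end{proof}

\begin{remark}[Later components]
The MLP, a subsequent layer normalisation and all deeper layers depend on $X$ only through $F_1(X)$. Each of them is a decoder in the sense of the theorem.
\end{remark}

\section{Residual Connections and Prescribed Ambiguity}\label{sec:prefix}

Theorem~\ref{thm:all} produces two decompositions. This section shows that the competing decompositions can be chosen freely, and independently at almost all positions.

\subsection{Non-degeneracy}

\begin{definition}[Non-degeneracy]
The weights are \emph{non-degenerate} if the following hold.
\begin{itemize}[leftmargin=2.5em,itemsep=1pt]
\item[\textbf{H1}] $\rank[K_h\;V_h]=2k$ for every $h$.
\item[\textbf{H2}] There are $x_0,a_1,\dots,a_H,s\in\R^d$ such that, for all $g,h$,
\begin{gather*}
a_hV_h=0,\qquad \ip{x_0}{a_g}{h}=\delta_{gh},\qquad \ip{x_0}{s}{h}=0,\\
\ip{s}{s}{h}\ne0,\qquad \ip{a_g}{s}{h}\ne0 .
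\end{gather*}
\item[\textbf{H3}] For all $\Theta_1,\dots,\Theta_H\in\{0,1\}^{2\times2}$, the map $E\mapsto E+\sum_h\Theta_hEW_h$ is invertible on $\R^{2\times d}$.
\item[\textbf{H4}] The stack of any subfamily of the $O_h$ has maximal rank, $OQ_h\ne0$ for every $h$, and $\rank(QO)=\min(d,Hk)$.
\end{itemize}
\end{definition}

Generic weights are non-degenerate, as shown in \ref{app:generic}. Assume H1--H4 for the rest of this section. After replacing $s$ by a large multiple,
\begin{equation}\label{eq:anchor}
|\ip{u}{s}{h}|>\max_g|\ip{u}{a_g}{h}|\qquad\text{for all $h$ and all }u\in\{s,-s,a_1,\dots,a_H\}.
\end{equation}
Define the open cone
\[
\cC=\bigl\{x:\ \ip{x}{a_h}{h}>|\ip{x}{s}{h}|\text{ and }\ip{x}{a_h}{h}>\ip{x}{a_g}{h}\text{ for all $h$ and }g\ne h\bigr\}.
\]
It contains $x_0$. Hence any compact set lies in $\cC$ after translation by a large multiple of $x_0$.

\subsection{Controlling all heads from a prefix}

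A \emph{program} assigns to each head $h$ a non-empty finite list of pairs $(\kappa_{hj},v_{hj})\in\R^k\times\R^k$. Its \emph{length} $\ell$ is two more than the total number of pairs. Its \emph{size} $\Lambda\ge1$ is a bound on all $|\kappa_{hj}|$ and $|v_{hj}|$. A program defines
\[
G_h(q)=\frac{\sum_je^{q\cdot\kappa_{hj}}v_{hj}}{\sum_je^{q\cdot\kappa_{hj}}},\qquad
G(x)=\bigl(G_h(xQ_h)\bigr)_{h\le H},\qquad f_\alpha(x)=\alpha x+G(x)O .
\]
By H1 there are $c_{hj}\in\R^d$ with $c_{hj}K_h=\kappa_{hj}$, $c_{hj}V_h=v_{hj}$ and $|c_{hj}|\le C\Lambda$. The \emph{prefix} $P_T\in\R^{\ell\times d}$ starts with the two \emph{anchors} $Ts$ and $-Ts$. Its other rows are the vectors $Ta_h+c_{hj}$.

The offsets $Ta_h$ make each head read its own list. The anchors absorb the attention of the prefix, so that it barely depends on the later tokens.

\begin{lemma}[Isolation]\label{lem:iso}
Let $U\subset\cC$ be compact. There are $C,c>0$, depending only on $U$ and the weights, with the following property. For each program there is an invertible linear map $\cL$ on $\R^{\ell\times d}$ with $|\cL^{-1}E|\le C|E|$. If $T\ge C\Lambda$, and $X$ has first $\ell$ rows $P_T+E$ with $|E|\le1$ and all other rows in $U$, then
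\begin{align}
|y_i(X)-G(x_i)|&\le C\Lambda|E|+CnTe^{-cT}\qquad(i>\ell),\label{eq:free}\\
|F_1(X)_{\le\ell}-\cL(P_T+E)|&\le CnTe^{-cT}.\label{eq:pre}
\end{align}
\end{lemma}

\begin{proof}
Write $x_j=Tu_j+O(\Lambda)$, where $u_j\in\{\pm s,a_1,\dots,a_H\}$ for $j\le\ell$ and $u_j=0$ for $j>\ell$. All value vectors are $O(T)$.

Let $i>\ell$. In head $h$, row $j$ receives the score $T\ip{x_i}{u_j}{h}+O(\Lambda)$. The rows with $u_j=a_h$ are visible. Since $U$ is a compact subset of $\cC$, their scores exceed all others by at least $cT$. Discarding the other rows changes the head output by $O(nTe^{-cT})$.

On the remaining rows, the common term $T\ip{x_i}{a_h}{h}$ cancels in the softmax, and $a_hV_h=0$. What is left are the scores $x_iQ_h\cdot\kappa_{hj}+O(|E|)$ and the values $v_{hj}+O(|E|)$. The perturbation multiplies each weight by $e^{O(|E|)}$, which proves~\eqref{eq:free}.

Let $i\le\ell$. Row $j$ now receives the score $T^2\ip{u_i}{u_j}{h}+O(T\Lambda)$. If both anchors are visible, then by~\eqref{eq:anchor} one of them, $\pi_h(i)\in\{1,2\}$, beats every other row by at least $cT^2$. Otherwise $i=1$ and the mask is causal, and we put $\pi_h(1)=1$. This proves~\eqref{eq:pre} with
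\[
(\cL E)_i=E_i+\textstyle\sum_hE_{\pi_h(i)}W_h .
\]
On the first two rows, $\cL$ is one of the finitely many invertible maps in H3. Each other row of $\cL^{-1}E$ follows by a single substitution. The bound on $\cL^{-1}$ is therefore independent of the program.
\end{proof}

These estimates are turned into exact equalities by the Poincar\'e--Miranda theorem~\cite{kulpa}: if $\Psi:[-1,1]^N\to\R^N$ is continuous and $t_m\Psi_m(t)>0$ whenever $|t_m|=1$, then $\Psi$ has a zero in the interior of the cube.

\begin{definition}[Cell]
Let $\varphi$ be an affine bijection of $\R^d$. The set $D=\varphi([-1,1]^d)$ is a \emph{cell for $f$ at $z$ with margin $\delta$} if there is an invertible matrix $S$ such that
\[
t_m\,\bigl[(f(\varphi(t))-z+\zeta)S\bigr]_m>0
\]
whenever $t\in[-1,1]^d$, $|t_m|=1$ and $|\zeta|\le\delta$.
\end{definition}

Suppose that $f$ is smooth, $f(x)=z$ and $Df(x)$ is invertible. Then every sufficiently small cube centred at $x$ is a cell with some positive margin, with $S=Df(x)^{-1}$.

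\begin{lemma}[Lifting]\label{lem:lift}
Fix a compact set $U\subset\cC$, a program, $z\in\R^d$, $0<\delta\le1$ and $n>\ell$. There are a number $T$ and a cube $\cZ\subset\R^{n\times d}$ of half-side at least $\delta/(C\Lambda)$ with the following property. Let $D_{\ell+1},\dots,D_n\subset U$ be any cells for $f_\alpha$ at $z$ with margin $\delta$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $\alpha=1$, every $Z\in\cZ$ equals $F_1(X)$ for some $X$ with
\begin{equation}\label{eq:lift}
\begin{gathered}
x_i\in\operatorname{int}D_i\quad\text{and}\quad|y_i(X)-G(x_i)|\le\delta\qquad(i>\ell),\\
|X|\le C(\Lambda+\log(n/\delta)).
\end{gathered}
\end{equation}
\item If $\alpha=0$, some $X$ with prefix $P_T$ satisfies~\eqref{eq:lift} and $F_0(X)_i=z$ for all $i>\ell$.
\end{enumerate}
The constant $C$ depends only on $U$ and the weights.
\end{lemma}

\begin{proof}
Put $\eta=\delta/(C_1\Lambda)$ with $C_1$ large. Then put $T=C_2(\Lambda+\log(n/\delta))$, with $C_2$ so large that Lemma~\ref{lem:iso} applies and its error $CnTe^{-cT}$ is at most $\eta/3$. Let $\cZ$ have half-side $\eta/3$ and centre $(\cL P_T;z;\dots;z)$. Let $\varphi_i,S_i$ belong to the cell $D_i$.

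For (a), fix $Z\in\cZ$. For $t\in[-1,1]^{n\times d}$, let $X(t)$ have prefix $P_T+\eta\cL^{-1}t_{\le\ell}$ and remaining rows $\varphi_i(t_i)$. By~\eqref{eq:pre}, the first $\ell$ rows of $F_1(X(t))-Z$ differ from $\eta t_{\le\ell}$ by at most $2\eta/3$.

For $i>\ell$, \eqref{eq:free} gives $|y_i-G(x_i)|=O(\Lambda\eta)$. Hence row $i$ of $F_1(X(t))-Z$ equals $f_1(\varphi_i(t_i))-z+\zeta_i$ with $|\zeta_i|=O(\Lambda\eta)$. Both errors are at most $\delta$ when $C_1$ is large. After row $i$ is multiplied by $S_i$ for each $i>\ell$, the map $t\mapsto F_1(X(t))-Z$ satisfies the Poincar\'e--Miranda conditions. A zero gives the required $X$.

For (b), keep the prefix equal to $P_T$ and apply the same argument to the rows $i>\ell$ alone.
\end{proof}

\subsection{Every decomposition can occur}

Given $y^1,\dots,y^N\in\R^{Hk}$ and $\eps>0$, say that $X$ \emph{realises} the word $w\in\{1,\dots,N\}^{n-\ell}$ if $|y_{\ell+i}(X)-y^{w_i}|\le\eps$ for all $1\le i\le n-\ell$.

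\begin{theorem}[Prescribed Ambiguity Theorem]\label{thm:pres}
Assume H1--H4. Fix arbitrary $y^1,\dots,y^N\in\R^{Hk}$ and $\eps>0$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Let $\ell=2HN+2$ and $n>\ell$. For all $Z$ in a non-empty open set, every word is realised by some $X$ with $F_1(X)=Z$.
\item Suppose that $Hk>d$ and $y^rO=0$ for all $r$. There is an $\ell$ such that, for each $n>\ell$ and each word $w$, all rearrangements of $w$ are realised in a single fibre of $F_0$.
\end{enumerate}
For fixed targets and $\eps$, the inputs satisfy $|X|=O(\log n)$.
\end{theorem}

\begin{proof}
(a) Since $OQ_h\ne0$, we may move the $y^r$ by at most $\eps/3$ so that, for each $h$, the vectors $y^rOQ_h$ are distinct. Take $z$ to be a large multiple of $x_0$, so that all $x^r=z-y^rO$ lie in $\cC$. Choose $\theta_h\in\R^k$ for which the $N$ numbers $x^rQ_h\cdot\theta_h$ are distinct.

Give head $h$ the keys $j\theta_h$ for $0\le j<2N$. Then
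\[
G_h(q)=p_h(u)\big/\textstyle\sum_{j<2N}u^j,\qquad u=e^{q\cdot\theta_h},
\]
where $p_h$ is an arbitrary $\R^k$-valued polynomial of degree below $2N$. By Hermite interpolation we can arrange that $G_h$ has value $y^r_h$ and derivative zero at $x^rQ_h$, for each $r$. Then $f_1(x^r)=z$ and $Df_1(x^r)=I$.

Choose cells in $\cC$ around the $x^r$ on which $G$ varies by at most $\eps/3$, with a common margin $\delta\le\min(1,\eps/3)$. Let $U$ be their union. Lemma~\ref{lem:lift}(a), with the cell around $x^{w_i}$ at position $\ell+i$, realises $w$. The cube $\cZ$ is the same for all words.

(b) Choose $x^1,\dots,x^N\in\cC$ with distinct queries in every head. Give each head all keys in $\{0,\dots,M\}^k$. The numerator of $G_h$ is then an arbitrary polynomial in $e^{q_1},\dots,e^{q_k}$ of degree at most $M$ in each variable. For large $M$, such polynomials attain any values and first derivatives at $N$ distinct points.

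Arrange that $G_h$ has value $y_h^r$ and derivative $I_k$ at $x^rQ_h$. Then $f_0(x^r)=0$, and $Df_0(x^r)=QO$ is invertible by H4. As before, Lemma~\ref{lem:lift}(b) realises each word by an input with prefix $P_T$ whose output rows after the prefix are zero.

With the causal mask, the first $\ell$ output rows depend only on $P_T$, so all these inputs lie in one fibre. Without a mask, take the input that realises $w$ and permute its rows after the prefix. This permutes the rows of $Y$ and of $F_0$ in the same way. The permuted rows of $F_0$ are all zero, so the output is unchanged.
\end{proof}

At the dimensions of \textsc{Bert}\textsubscript{Base}, with $n=512$ and $H=12$, the choice $N=4$ gives $2^{828}$ decompositions of one residual stream. They may be made arbitrarily far apart.

\begin{corollary}[Discarding a null set does not help]
Assume H1--H4 and $n\ge4H+3$. For every head $h$, decoder $\Psi$ and number $A>0$, the set of $X$ with $|\Psi(F_1(X))-Y^{(h)}(X)|>A$ is not Lebesgue-null.
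\end{corollary}

\begin{proof}
If this set were null, its image under the smooth map $F_1$ would be null. Apply Theorem~\ref{thm:pres}(a) with $N=2$, $\eps=1$ and $|y^1_h-y^2_h|>2A+2$. Choose $Z$ in the resulting open set but outside that image. Then $\Psi(Z)$ is within $A$ of two matrices that are more than $2A$ apart, a contradiction.
\end{proof}

In the standard architecture a much shorter prefix is enough, because the coordinates can be treated separately.

\begin{lemma}[Grid program]\label{lem:grid}
Let $d=Hk$. There are $z\in\R^d$ and a parallelepiped $U\subset\cC$ containing $\{z-yO:|y|\le1\}$ with the following property. For each $M\ge2$, divide every edge of $U$ into $M$ equal parts. There is a program of length $d(M+1)+2$ and size at most $(CM)^M$ for which all $M^d$ pieces are cells for $f_1$ at $z$ with margin $1$.
\end{lemma}

\begin{proof}
By H4, both $Q$ and $O$ are invertible. Take $U=\{x:|(x-z)Q|\le r\}$, first choosing $r$ large and then $z$ a large multiple of $x_0$. Use the coordinates $q_{hm}=(xQ_h)_m$. Denote their grid values by $q_{hm}^{(0)}<\dots<q_{hm}^{(M)}$.

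For $1\le m\le k$ and $0\le j\le M$, give head $h$ the key $j\be_m$ with a value proportional to $\be_m$. Coordinate $(h,m)$ of $G$ is then
\[
p_{hm}(e^{q_{hm}})\big/\textstyle\sum_{m',j}e^{jq_{hm'}},
\]
where $p_{hm}$ is an arbitrary real polynomial of degree at most $M$. On $U$ the denominator is positive and at most $C_0^M$, for a constant $C_0$.

Fix $A$ larger than $|(x-z+\zeta)O^{-1}|$ for all $x\in U$ and $|\zeta|\le1$. Let $p_{hm}$ take the value $(-1)^jAC_0^M$ at $\exp q_{hm}^{(j)}$. These nodes are bounded and $c/M$-separated, so Lagrange's formula bounds the coefficients by $(CM)^M$. Coordinate $(h,m)$ of
\[
(f_1(x)-z+\zeta)O^{-1}=G(x)+(x-z+\zeta)O^{-1}
\]
now has the sign $(-1)^j$ on the whole slice $q_{hm}=q_{hm}^{(j)}$ of $U$. Each piece is therefore a cell, with $S$ equal to $O^{-1}$ times a diagonal matrix of signs.
\end{proof}

\begin{theorem}[Total Ambiguity Theorem]\label{thm:total}
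Assume H1--H4 and $d=Hk$. For $0<\eps<1$ there is $\ell\le C/\eps$ such that, for each $n>\ell$, the following holds for all $Z$ in a non-empty open set. For every $Y^*\in[-1,1]^{(n-\ell)\times d}$ there is an input $X$ with
\[
X+\MHA(X)=Z,\qquad |Y(X)_{>\ell}-Y^*|\le\eps .
\]
For fixed $\eps$, the inputs satisfy $|X|=O(\log n)$.
\end{theorem}

\begin{proof}
Use the grid program and Lemma~\ref{lem:lift}(a) with $\delta=1/M$. At position $\ell+i$, select a piece containing $z-y_i^*O$. Since $y_{\ell+i}(X)=(Z_{\ell+i}-x_{\ell+i})O^{-1}$, this row is within $O(1/M)$ of $y_i^*$. Take $M$ of order $1/\eps$.
\end{proof}

\section{The Recovery Ambiguity of Arbitrary Decoders}

\subsection{The ambiguity dimension}\label{sec:dim}

Ambiguity is measured by the additional information that a decoder requires.

\begin{definition}[Cost of recovery]
Let $J$ be a non-empty set of heads and let $0<\eps<1$. An encoder sees $X$ and sends one message from a fixed finite set. A decoder sees the message and $F_\alpha(X)$. For every $X$, and at every position with $|y_i(X)|\le1$, it must return the outputs of the heads in $J$ with error at most $\eps$. Let $\bits_{\alpha,J}(n,\eps)$ be the binary logarithm of the least number of messages for which this is possible. The \emph{ambiguity dimension per token} is
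\[
\lim_{\eps\to0}\ \limsup_{n\to\infty}\ \frac{\bits_{\alpha,J}(n,\eps)}{n\log_2(1/\eps)} .
\]
\end{definition}

\begin{theorem}[Exact Ambiguity Theorem]\label{thm:dim}
Assume H1--H4.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For each $\eps$ there is an $\ell$, independent of $n$, such that
\[
(n-\ell)\,|J|k\log_2\lceil1/\eps\rceil\ \le\ \bits_{1,J}(n,\eps)\ \le\ n\,|J|k\log_2\lceil1/\eps\rceil .
\]
The upper bound is achieved without looking at the residual stream. If $d=Hk$, one can take $\ell\le C/\eps$. The ambiguity dimension per token is $|J|k$.
\item Put $m_J=\min\{|J|k,\max(Hk-d,0)\}$. As $n\to\infty$, the lower and upper limits of $\bits_{0,J}(n,\eps)/n$ are both $m_J\log_2(1/\eps)+O(1)$. The ambiguity dimension per token is $m_J$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $M=\lceil1/\eps\rceil$. The interval $[-1,1]$ is covered by $M$ intervals of radius $\eps$. Sending one index for each coordinate gives the upper bound.

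Since $(M-1)\eps<1$, the interval $(-1,1)$ contains $M$ points with gaps larger than $2\eps$. So $(-1,1)^{Hk}$ contains $N=M^{|J|k}$ vectors whose $J$-parts are pairwise more than $2\eps$ apart. Apply Theorem~\ref{thm:pres}(a) to them, or Theorem~\ref{thm:total} when $d=Hk$ and $\ell$ is allowed to depend on the remaining gap. Take the tolerance small enough to preserve the separation and the bound $|y_i|\le1$. This gives $N^{n-\ell}$ inputs in one fibre, no two of which can share a message.

The remaining gap may be much smaller than $\eps$, so the bound $\ell\le C/\eps$ needs a non-uniform grid. We supply it in Lemma~\ref{lem:short} below.

(b) Let $\mathcal K=\{y:yO=0\}$. By H4, $\mathcal K$ has dimension $\max(Hk-d,0)$. Its subspace with zero $J$-part has dimension $\max((H-|J|)k-d,0)$. The projection of $\mathcal K$ to the coordinates in $J$ therefore has dimension $m_J$.

Row $i$ of $F_0(X)$ determines $y_i$ modulo $\mathcal K$. It thus confines the $J$-part of $y_i$ to a known affine space of dimension $m_J$. The part of this space in the unit cube is covered by $(C/\eps)^{m_J}$ balls of radius $\eps$, which gives the upper bound.

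If $m_J>0$, then $Hk>d$. The set $\mathcal K\cap(-1,1)^{Hk}$ contains $N\ge(c/\eps)^{m_J}$ points whose $J$-parts are more than $2\eps$ apart. Words of length $n-\ell$ fall into at most $(n+1)^N$ classes under rearrangement. Apply Theorem~\ref{thm:pres}(b), with a small tolerance, to the largest class. It yields at least $N^{n-\ell}/(n+1)^N$ inputs in one fibre that need distinct messages. Take logarithms, divide by $n$, and let $n\to\infty$.
\end{proof}

\begin{lemma}[Short prefix for separated targets]\label{lem:short}
Assume H1--H4 and $d=Hk$. Let $M=\lceil1/\eps\rceil$ and $\tau=1-(M-1)\eps>0$. Then the lower bound in Theorem~\ref{thm:dim}(a) holds with $\ell\le C/(\tau\eps)$.
\end{lemma}

\begin{proof}
Take $M$ equally spaced points with endpoints $\pm(1-\tau/2)$. Their gaps equal $2\eps+\tau/(M-1)$. The tolerance $\tau/(3M)$ preserves both the separation and the unit bound. Theorem~\ref{thm:total} achieves it with $\ell=O(M/\tau)$.
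\end{proof}

\begin{remark}[The constant in the prefix length]
In the bound $\ell\le C/\eps$ of Theorem~\ref{thm:dim}(a), and only there, the constant also depends on the rounding gap $\tau$. The precise statement is that of Lemma~\ref{lem:short}, and uniformity in $\tau$ is not claimed. For $\eps=1/M$ it reads $\ell=O(\eps^{-2})$. The cost per token and the ambiguity dimension do not depend on the value of $\ell$.
\end{remark}

\begin{remark}[Non-linear decoders gain no dimension]
The values $|J|k$ and $m_J$ are what linear algebra would predict if $X$ and $Y$ were unrelated. Knowing that $Y$ is computed from $X$ does not lower either of them. At the dimensions of \textsc{Bert}\textsubscript{Base}, the stream leaves $64$ dimensions per token undetermined for one head and $768$ for all heads. The figure $704$ in~\cite{cirrincione} is the value for eleven heads.
\end{remark}

\subsection{The number of exact decompositions}\label{sec:count}

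The order of the limits matters. At a fixed length, the ambiguity is discrete.

\begin{proposition}[Finite fibres]\label{prop:finite}
For all weights and all $n$, the fibre $F_1^{-1}(Z)$ is finite for almost every $Z$.
\end{proposition}

\begin{proof}
By Sard's theorem, for almost every $Z$ all solutions of $F_1(X)=Z$ are non-degenerate. After the positive denominators are cleared, the equations are polynomial in $X$ and in exponentials of polynomials in $X$. Khovanskii's theorem~\cite{khovanskii} states that a square system of this kind has finitely many non-degenerate real solutions.
\end{proof}

Since $X=Z-YO$, distinct points of a fibre have distinct head outputs. Counting decompositions is thus the same as counting preimages. For $B\ge1$ define
\[
\cN(n,B)=\sup_{\cZ}\ \frac1{\operatorname{vol}\cZ}\int_{\cZ}\#\{X:\ |X|\le2^B,\ F_1(X)=Z\}\,dZ ,
\]
where $\cZ$ ranges over cubes of half-side $2^{-B}$. This is the largest average number of decompositions at $B$-bit range and precision.

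\begin{theorem}[Counting Theorem]\label{thm:count}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item For all weights and all $n\ge2$, $\cN(n,B)\le n^{Hn}\bigl(Cn(B+\log n)\bigr)^{nd}$.
\item Under H1--H4 with $d=Hk$, $\cN(n,n)\ge n^{(1-o(1))nd}$.
\end{enumerate}
In the setting of (b), therefore,
\[
1-o(1)\ \le\ \frac{\log\cN(n,n)}{nd\log n}\ \le\ 2+\frac1k+o(1).
\]
\end{theorem}

\begin{proof}
For (b), use the grid program with $M=\lfloor n/\log^2n\rfloor$. Then $\ell=o(n)$ and $\Lambda=e^{O(n/\log n)}$. For large $n$, Lemma~\ref{lem:lift}(a) with $\delta=1$ gives a cube of half-side at least $2^{-n}$, and inputs with $|X|\le2^n$. The pieces have disjoint interiors. Every point of the cube therefore has at least $M^{d(n-\ell)}=n^{(1-o(1))nd}$ preimages.

For (a), put $\nu=nd$, identify $\R^{n\times d}$ with $\R^\nu$, and fix $\cZ$.

\textbf{Step 1 (approximating the exponential).}
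For even $L$, the polynomial $\mathcal E(u)=\sum_{r\le L}u^r/r!$ is positive on $\R$. Put $\rho=1/\mathcal E$, as in~\cite{cmv}. The coefficient of $u^L$ in $\mathcal E^2$ is $2^L/L!$. For $u\ge0$, the function $\psi=\rho-e^{-u}$ therefore satisfies
\[
\psi(0)=0,\qquad 0\le\psi'+\psi=\frac{u^L}{L!\,\mathcal E(u)^2}\le2^{-L}.
\]
Integration gives $0\le\psi\le2^{-L}$, and hence $|\psi'|\le2^{-L}$, on $[0,\infty)$.

\textbf{Step 2 (a rational model).}
A \emph{pattern} $\pi$ chooses a visible position $\pi(h,i)$ for each head and row. There are at most $n^{Hn}$ patterns. Put $u_{hij}=\ip{x_i}{x_{\pi(h,i)}-x_j}{h}$ for visible $j$. The sets
\[
\Omega_\pi=\{X:\ |X|\le2^B,\ \text{all }u_{hij}\ge0\}
\]
cover the inputs being counted. The attention weights equal $e^{-u_{hij}}/\sum_{j'}e^{-u_{hij'}}$. Let $\Phi$ be obtained from $F_1$ by replacing each $e^{-u}$ in this formula by $\rho(u)$.

On $\Omega_\pi$ the denominators of both maps are at least $1$, because one $u_{hij}$ is zero. By Step~1 and the quotient rule, the entries of $F_1-\Phi$ and $DF_1-D\Phi$ are at most $(Cn2^B)^C2^{-L}$ there. Put $\eta=2^{-2B}/(4\nu)$. Choose an even $L=O(B+\log n)$ that makes these entries at most $\eta/\nu^2$.

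\textbf{Step 3 (comparing Jacobians).}
Let $\Gamma$ be a random $\nu\times\nu$ matrix with independent entries, uniform on $[-1-\nu^{-2},1+\nu^{-2}]$. Put $\Phi_\Gamma(X)=\Phi(X)+\eta\Gamma X$. On $\Omega_\pi$,
\[
|\Phi_\Gamma-F_1|\le\eta/\nu^2+2\eta\nu2^B\le2^{-B}.
\]
For fixed $X\in\Omega_\pi$ we have $D\Phi_\Gamma=DF_1+\eta\Gamma'$, where $\Gamma'$ is uniform on a cube containing $[-1,1]^{\nu\times\nu}$. It falls in this smaller cube with probability $(1+\nu^{-2})^{-\nu^2}\ge1/e$. Conditionally on that event, its entries are independent and centred. By multilinearity, the conditional mean of $\det D\Phi_\Gamma$ is $\det DF_1$. Hence
\[
|\det DF_1(X)|\le e\;\mathbb E|\det D\Phi_\Gamma(X)| .
\]

\textbf{Step 4 (counting).}
Multiply row $i$ of the equation $\Phi_\Gamma(X)=Z$ by the positive polynomial
\[
\textstyle\prod_h\sum_j\prod_{j'\ne j}\mathcal E(u_{hij'}).
\]
This gives $\nu$ polynomial equations of degree at most $2HLn$. By B\'ezout's inequality, each regular value of $\Phi_\Gamma$ has at most $(2HLn)^\nu$ preimages. Let $\cZ'$ be the cube concentric with $\cZ$ and of twice its side. Two applications of the area formula give
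\begin{align*}
\int_{\cZ}\#\bigl(\Omega_\pi\cap F_1^{-1}(Z)\bigr)\,dZ
&=\int_{\Omega_\pi\cap F_1^{-1}(\cZ)}|\det DF_1|\\
&\le e\;\mathbb E\int_{\Phi_\Gamma^{-1}(\cZ')}|\det D\Phi_\Gamma|
\ \le\ e\,(4HLn)^\nu\operatorname{vol}\cZ .
\end{align*}
Summing over the patterns proves (a).
\end{proof}

\section{Design Implication: Position-Gated Output Projection}\label{sec:gate}

The position-gated output projection of~\cite[\S8]{cirrincione} multiplies the output of head $h$ at position $i$ by
\[
g_h(x_i,i)=\sigma(x_i\cdot\gamma_h+b_{hi}).
\]
The term $b_{hi}$ collects the bias and the positional encoding, and is assumed bounded in $i$. Write $\widehat Y$ for the gated outputs and $\widehat F_1=X+\widehat YO$.

\begin{proposition}[Gating does not lower the dimension]
Assume H1--H4 and $d=Hk$. Suppose that no $\gamma_h$ is orthogonal to any of $s,a_1,\dots,a_H$, which holds for almost all gate vectors. Then Theorems~\ref{thm:total}, \ref{thm:dim}(a) and~\ref{thm:count}(b) hold for $\widehat F_1$ and $\widehat Y$.
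\end{proposition}

\begin{proof}
On row $i$ of the prefix, the argument of the gate is $Tu_i\cdot\gamma_h+O(\Lambda)$. The gate is thus within $e^{-cT}$ of some $\chi_{hi}\in\{0,1\}$. So~\eqref{eq:pre} holds for $\widehat F_1$ with
\[
(\cL E)_i=E_i+\textstyle\sum_h\chi_{hi}E_{\pi_h(i)}W_h ,
\]
and H3 again bounds $\cL^{-1}$. Estimate~\eqref{eq:free} is preserved when both terms are multiplied by the gates.

On the set $U$ of Lemma~\ref{lem:grid}, all gates lie in $[g_0,1]$ for some $g_0>0$. Replace $A$ by $A/g_0$ in that lemma. The pieces are then cells for each of the maps
\[
x\mapsto x+\textstyle\sum_hg_h(x,i)\,G_h(xQ_h)O_h .
\]
The proof of Lemma~\ref{lem:lift} checks each position separately, so it allows this dependence on $i$. Theorems~\ref{thm:total} and~\ref{thm:count}(b) follow as before, using $\widehat y_i=(Z_i-x_i)O^{-1}$. Theorem~\ref{thm:dim}(a) follows from Theorem~\ref{thm:total} as in Lemma~\ref{lem:short}.
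\end{proof}

\section{Discussion}

\paragraph{Where the information is lost}
When $Hk=d$, summing the heads loses nothing. The loss occurs when the sum is added to $X$. The residual connection, which protects against rank collapse~\cite{dong}, is thus the cause of head-channel non-identifiability in the standard architecture.

\paragraph{Scope}
The lower bounds are worst-case statements about real inputs, in the model of~\cite{cirrincione}. They do not say that natural text produces ambiguous streams. The constructed inputs grow only logarithmically with $n$ at fixed precision, but the constants grow rapidly as $\eps\to0$. Some lower bound on the inputs is unavoidable. Without a mask, $DF_1(0)$ is invertible whenever $I+W$ is, so the heads can be recovered for inputs known to lie near the origin.

\section{Directions for further work}

\paragraph{Normalisation before attention}
Pre-normalisation bounds the keys and values, and the constructions above do not apply. The ambiguity should then depend on the magnitude of the weights. The threshold is not determined here.

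\paragraph{The constant in the Counting Theorem}
The constant lies between $1$ and $2+1/k$. Its exact value remains open.

\paragraph{Typical inputs}
It would be useful to know the conditional entropy of the head outputs, given the stream, under natural token distributions.

\section{Conclusion}

For generic weights, no decoder of any kind recovers an attention head from the residual stream on all inputs. At each fixed precision, access to the whole stream saves only a bounded number of bits in describing the heads, however long the sequence is. The bare sum behaves differently: it is linearly decodable when $Hk\le d$, and beyond that threshold non-linear decoders do not reduce its ambiguity dimension. This answers the question on non-linear recovery raised in~\cite{cirrincione}.

\appendix
\section{Generic weights are non-degenerate}\label{app:generic}

Each condition in H1 and H4 is a rank condition that holds for some weights under~\eqref{eq:dims}, and hence generically. H3 asks that finitely many determinants be non-zero. Each is a polynomial in the weights and equals $1$ at $O=0$.

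For H2, put $\xi_h=K_hQ_h^\top x_0^\top$, so that $\ip{x_0}{u}{h}=u\xi_h$. Let $\Xi=[\xi_1\cdots\xi_H]$ and $N_h=[V_h\;\Xi]$. The equalities in H2 read $a_hN_h=(0,\be_h)$ and $s\,\Xi=0$. Where every $N_h$ has full column rank, their solutions are
\[
a_h=(0,\be_h)N_h^++u_h(I-N_hN_h^+),\qquad s=u_0(I-\Xi\Xi^+),
\]
with $N^+=(N^\top N)^{-1}N^\top$ and arbitrary $u_0,\dots,u_H\in\R^d$. The product of all $\ip{s}{s}{h}$ and $\ip{a_g}{s}{h}$ is then a rational function of the weights and of $x_0,u_0,\dots,u_H$. If it is defined and non-zero at one point, then for generic weights it is defined and non-zero for some $x_0,u_0,\dots,u_H$.

One example therefore suffices. By~\eqref{eq:dims}, $d\ge H+k$. Let $V_h$ have columns $\be_{H+1}^\top,\dots,\be_{H+k}^\top$. Since $k\ge2$, we can choose $Q_h,K_h$ so that, in coordinates,
\[
\ip{v}{u}{h}=v_{H+2}\,u_h+(v_1+\dots+v_{H+1})\,u_{H+1}.
\]
Take $x_0=\be_{H+2}$, $a_h=\be_h$ and $s=\be_{H+1}$. Then $\xi_h=\be_h^\top$, every $N_h$ has full column rank, the equalities hold, and $\ip{s}{s}{h}=\ip{a_g}{s}{h}=1$. \qed

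\end{document}
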